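\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\psd}{\mathbb{S}_+}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sd}{sd}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theoA}[lemma]{Theorem}

\title{Regularization-free trace regression with Wigner designs:\\ a distribution-free lower bound and the constant one third}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slawski, Li and Hein observed that least squares over the cone of $m\times m$ symmetric positive semidefinite (\textsf{spd}) matrices is ill-posed when the number of Gaussian measurements is below one half of $\delta_m=m(m+1)/2$. For non-negative vectors, the threshold one half holds for every symmetric continuous distribution, and they asked whether their result likewise extends to all Wigner matrices. We show that its order extends and its constant does not. With i.i.d.\ entries of any distribution, without moment or symmetry assumptions, at least $cm^2$ measurements are needed. On the other hand, we give a fixed symmetric density for which the threshold is $\delta_m/3$, with a Gaussian window of width $m^{3/2}$, and for which matrices of fixed rank are recovered just above it. Finally, one third is the best possible constant among light-tailed designs rescaled by arbitrary i.i.d.\ entrywise weights.
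\end{abstract}

\section{Introduction}

In trace regression one observes
\[
y_i=\tr(X_i\Sigma^*)+\eps_i,\qquad i=1,\ldots,n,
\]
or $y=\X(\Sigma^*)+\eps$ for short. When $\Sigma^*$ belongs to the cone $\psd^m$ of \textsf{spd} matrices, Slawski, Li and Hein \cite{SLH} propose to estimate it without any penalty, by solving
\begin{equation}\label{eq:ls}
\min_{\Sigma\in\psd^m}\ \frac1{2n}\|y-\X(\Sigma)\|_2^2 .
\end{equation}
Both of their error bounds require positivity of
\[
\tau_0^2(\X)=\min\Big\{\tfrac1n\|\X(\Delta)\|_2^2:\ \Delta\succeq0,\ \tr\Delta=1\Big\}.
\]
If $\tau_0(\X)=0$, an arbitrarily large matrix can be added to any solution of \eqref{eq:ls}, whatever the rank of $\Sigma^*$ and the noise level.

Proposition 2 of \cite{SLH} shows that this failure occurs, with probability $1-\exp(-\Omega(m^2))$, for $n\le(1/2-\epsilon)\delta_m$ measurements from the Gaussian orthogonal ensemble (GOE). For non-negative vectors the Gaussian assumption is immaterial. By Wendel's theorem \cite{Wendel,DT}, the kernel of an $n\times N$ matrix with i.i.d.\ symmetric columns in general position meets $\R^N_+$ only at zero with probability $2^{1-N}\sum_{i<n}\binom{N-1}{i}$, so the threshold is always $N/2$. This led the authors to ask, in Remark 2 after their proposition, whether it holds for all Wigner matrices. That question is the subject of the present paper.

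\medskip\noindent\textbf{Related work.}
Recovery of \textsf{spd} matrices from GOE measurements without a penalty goes back to \cite{WXT}. The value $\delta_m/2$ is the statistical dimension of $\psd^m$ \cite{ALMT}.

The closest result is the universality theorem of Oymak and Tropp \cite{OT}. It transfers the Gaussian threshold of any convex cone to independent standardized symmetric entries with a bounded moment of order greater than four. This answers the question affirmatively for such entries, but it does not reach the generality of Wendel's theorem. We know of no earlier lower bound of order $m^2$ that is uniform over all distributions.

The ellipsoid fitting threshold found in \cite{KS,MW} concerns rank-one measurements with light tails. Koehler and Sohn \cite{KS} also compute the threshold for Gaussian Wigner matrices as a function of the diagonal variance. It drops below $\delta_m/2$ if that variance is larger than in the GOE. Our example does not use this effect: its diagonal and off-diagonal entries may have the same distribution.

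In \cite{FXZT,Zhao}, heavy-tailed rows and polyhedral cones are constructed for which many more measurements are needed than in the Gaussian case. Here the cone is given, the entries are i.i.d., and heavy tails \emph{reduce} the number of measurements.

\medskip\noindent\textbf{Outline and contributions of the paper.}
Section \ref{sec:all} gives a lower bound of order $m^2$ for all distributions. Section \ref{sec:example} answers the question of \cite{SLH} in the negative, through a design with threshold $\delta_m/3$. Section \ref{sec:sharp} shows that no design with i.i.d.\ entrywise weights has a smaller threshold. Section \ref{sec:conclusion} states what remains open. All proofs are in the appendix.

\medskip\noindent\textbf{Notation.}
The $\delta_m$ \emph{positions} of a symmetric matrix are written $p=jk=kj$. The adjoint of $\X$ is $\X^*(v)=\sum_iv_iX_i$, the canonical basis vectors are $e_j$, and $\Phi$ is the standard normal distribution function. A random vector $a$ is symmetric if $-a$ has the same law. Universal constants are denoted by $C$, and ``w.h.p.'' means with probability tending to one as $m\to\infty$.

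\section{Analysis}

\noindent\textbf{Preliminaries.}
We use the matrix version of Wendel's setting. Fix $\kappa\ge1$, and let $a_p\in\R^n$ be i.i.d.\ random vectors, one for each position. The associated \emph{Wigner design} is
\begin{equation}\label{eq:design}
(X_i)_{jk}=(a_{jk})_i\quad(j\ne k),\qquad (X_i)_{jj}=\kappa\,(a_{jj})_i .
\end{equation}
If $a_p$ has i.i.d.\ coordinates, the $X_i$ are independent Wigner matrices. The two usual normalizations are $\kappa=1$, where all entries have the same law, and $\kappa=\sqrt2$, as in the GOE.

Separating a compact convex set from the origin gives
\begin{equation}\label{eq:dual}
\tau_0(\X)>0\quad\Longleftrightarrow\quad \X^*(v)\succ0\ \text{ for some }v\in\R^n .
\end{equation}
This event increases with $\kappa$. Hence the Gaussian lower bound $\delta_m/2$ holds for all $\kappa\in[1,\sqrt2]$.

\subsection{Negative result for arbitrary distributions}\label{sec:all}

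\begin{theo}\label{th:all}
Consider the design \eqref{eq:design}, and suppose that either \emph{(a)} $a_p$ is symmetric, or \emph{(b)} $\kappa=1$ and the law of $a_p$ is arbitrary. Then, for all $m$ and $n$,
\[
\p\big(\tau_0(\X)>0\big)\le\left(\frac{C\kappa^2\max\{n,m\}}{m^2}\right)^{m/20}.
\]
\end{theo}

\noindent\emph{Remarks.}
\begin{enumerate}
\item For $\kappa\le\sqrt2$ there is thus a universal $c>0$ such that \eqref{eq:ls} is ill-posed with probability at least $1-e^{-m}$ whenever $\max\{n,m\}\le cm^2$. The law may depend on $m$, may be sparse or have no moments, and the $X_i$ may be dependent.
\item Part (b) has no analogue for vectors. There, a single measurement with positive entries already excludes non-negative null vectors.
\item The proof sorts the diagonal of a hypothetical $\X^*(v)\succ0$. The larger diagonal entries are, for the most part, linear combinations with small coefficients of off-diagonal entries from the other half. Grothendieck's inequality then shows that they cannot be the larger ones.
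\end{enumerate}

\subsection{A design with threshold one third}\label{sec:example}

\noindent\textbf{Example.}
Let $F(x)=\exp(\exp(e^x))$, and let the coordinates of $a_p$ be i.i.d.\ copies of
\begin{equation}\label{eq:law}
\xi=\pm F(1/U),
\end{equation}
where $U$ is uniform on $(0,1)$ and the sign is fair and independent of $U$. This law is symmetric, has a density, and does not depend on $m$. In the vector case it therefore has threshold one half.

The mechanism in the matrix case is as follows. Each equation $\tr(X_i\Delta)=0$ makes one entry of $\Delta$ negligible, at a uniformly random position among those that are not yet negligible. If that entry is diagonal, the \textsf{spd} constraint disposes of its whole row and column. An off-diagonal position $jk$ thus uses up a measurement only if its turn comes before those of $jj$ and $kk$, which has probability $1/3$.

\medskip\noindent\textbf{Main result of this subsection.}
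To include recovery, we recall two quantities from \cite{SLH}. Let $\TT^\perp$ consist of the symmetric matrices that annihilate the range of $\Sigma^*$, and let $\TT$ be its orthogonal complement. The separability constant $\tau^2(\TT)$ is the minimum of $\|\X(\Theta-\Lambda)\|_2^2/n$ over $\Theta\in\TT$ and $\Lambda\in\TT^\perp\cap\psd^m$ with $\tr\Lambda=1$. The restricted eigenvalue $\phi^2(\TT)$ is the minimum of $\|\X(\Theta)\|_2^2/n$ over $\Theta\in\TT$ of unit nuclear norm.

\begin{theo}\label{th:example}
Consider the design \eqref{eq:design} with entries \eqref{eq:law} and any fixed $\kappa\ge1$.
\begin{enumerate}
\item[(a)] If $t\in\R$ and $n=\delta_m/3+(t+o(1))\sqrt{m^3/45}$, then $\p(\tau_0(\X)>0)\to\Phi(t)$.
\item[(b)] Fix $r\ge1$ and $\epsilon>0$. Let $\Sigma^*\succeq0$ have rank $r$, with a uniformly distributed range independent of $\X$. If $n\ge(1/3+\epsilon)\delta_m$, then w.h.p.\ $\tau^2(\TT)>0$ and $\phi^2(\TT)>0$, and $\Sigma^*$ is the unique solution of \eqref{eq:ls} in the noiseless case.
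\end{enumerate}
\end{theo}

\noindent\emph{Remarks.}
\begin{enumerate}
\item Proposition 2 of \cite{SLH} therefore fails for this Wigner ensemble at every sampling ratio in $(1/3,1/2)$, under either normalization. The design marks a limit of the theory and is not proposed for practical use.
\item Conditioning on $U\ge m^{-5}$ and rescaling gives bounded laws of unit variance, depending on $m$, with the same conclusions. By \cite{OT}, no fixed symmetric law with five moments can serve when $\kappa\le\sqrt2$.
\item Already for $n\ge m^{3/2}$, w.h.p.\ the kernel of this design contains no positive definite matrix of condition number at most $e^m$ (see the end of Appendix \ref{app:example}). So Theorem \ref{th:all} cannot be proved by constructing a well-conditioned null matrix.
\end{enumerate}

\subsection{Sharp bound for weighted designs}\label{sec:sharp}

Rescaling the coordinates has no effect on the non-negative orthant, but it changes $\psd^m$. We call \eqref{eq:design} a \emph{weighted design} if
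\[
a_p=w_p\zeta_p ,
\]
where the weights $w_p>0$ are i.i.d.\ with an arbitrary law, which may depend on $m$. The vectors $\zeta_p$ are independent of the weights, and their coordinates are i.i.d.\ from a fixed symmetric law with unit variance and finite fifth moment. Given the weights, the $X_i$ are i.i.d.\ matrices with a common variance profile.

\begin{theo}\label{th:sharp}
Fix $\kappa\ge1$ and $\epsilon>0$.
\begin{enumerate}
\item[(a)] If $n\le\big(\frac1{1+2\kappa^2}-\epsilon\big)\delta_m$, then a weighted design has $\tau_0(\X)=0$ w.h.p., uniformly over the law of the weights.
\item[(b)] There is a weighted design with Gaussian $\zeta_p$ for which $\tau_0(\X)>0$ w.h.p.\ if $n\ge(1/3+\epsilon)\delta_m$. For this design, $\p(\tau_0(\X)>0)\ge(1-o(1))\alpha^m$ whenever $n\ge\alpha m^2$ with fixed $\alpha\in(0,1)$.
\end{enumerate}
In particular, for $\kappa=1$ the smallest threshold of a weighted design is $(1/3+o(1))\delta_m$.
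\end{theo}

\noindent\emph{Remarks.}
\begin{enumerate}
\item For $\kappa=1$, the proof bounds the expected statistical dimension of the rescaled cone from below by
\[
\delta_m\,\E\,\frac{w_{12}^2}{w_{12}^2+w_{11}^2+w_{22}^2}-o(m^2).
\]
The expectation equals $1/3$ for every law, by exchangeability.
\item By (b), the bound $(Cn/m^2)^{\Theta(m)}$ of Theorem \ref{th:all} has the right form. The Gaussian probability $\exp(-\Omega(m^2))$ is not distribution-free at any positive sampling ratio.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

No choice of i.i.d.\ entries makes regularization-free estimation possible with $o(m^2)$ measurements. Unlike for non-negative vectors, however, the location of the transition depends on the distribution. For $\kappa=1$, the largest sampling ratio below which all Wigner designs fail lies in $[c,1/3]$ for a universal $c>0$, and for weighted designs it equals $1/3$. We have not proved that it equals $1/3$ in general, nor determined the exact value for weighted designs with $\kappa>1$.

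\appendix

\section{Proof of Theorem \ref{th:all}}

The next lemma combines two known devices: counting leave-one-out leverage scores, as in \cite{CLMMPS}, and replacing the spectral norm of a random matrix by Grothendieck's inequality, as in \cite{GV}. That inequality gives
\begin{equation}\label{eq:groth}
\tr(SG)\le2\max_{x,x'\in\{\pm1\}^h}x^\top Sx'
\end{equation}
for every symmetric $h\times h$ matrix $S$ and every $G\succeq0$ with $G_{jj}\le1$ for all $j$.

\begin{lemma}\label{lem:key}
Let $n\ge h\ge2$ and $\gamma\ge1$. Let $b_{jk}$, $1\le j<k\le h$, and $c_1,\ldots,c_h$ be i.i.d.\ symmetric vectors in $\R^n$. The probability that there exist $v\in\R^n$ and $G\in\psd^h$ with
\begin{equation}\label{eq:bad}
G_{jj}\le1,\qquad G_{jk}=\scp{v}{b_{jk}},\qquad \scp{v}{c_j}\ge1/\gamma\qquad\text{for all $j$ and all $k>j$}
\end{equation}
is at most $(C\gamma^2n/h^2)^{h/4}$.
\end{lemma}

\begin{proof}
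Put $\alpha=\gamma^2n/h^2$ and $t=\alpha^{1/4}/\gamma$. We may assume $\alpha\le9^{-4}$. Enumerate the $b_{jk}$ as $b_1,\ldots,b_K$, where $K=\binom h2\ge h^2/4$. Say that a list of vectors \emph{covers} $x$ if $x$ is a linear combination of them with a coefficient vector of Euclidean norm at most $t$.

\emph{Step 1: in any list in $\R^n$, at most $2n/t^2$ vectors are not covered by the others.} Let $P$ be the orthogonal projection onto the row space of the matrix whose columns form the list. The vector $(I-P)e_i$ is a linear relation among the columns. Its $i$th coordinate and its squared norm both equal $1-P_{ii}$. If $P_{ii}<1$, it expresses column $i$ through the others with squared coefficient norm $P_{ii}/(1-P_{ii})$. As $t\le1$, an uncovered column has $P_{ii}>t^2/2$. The claim follows from $\tr P\le n$.

\emph{Step 2: most $c_j$ are covered.} Let $\pi_i$ be the conditional probability, given $b_1,\ldots,b_i$, that they do not cover a fresh sample. Then $\pi_i$ is non-increasing in $i$. Let $B_i$ indicate that $b_1,\ldots,b_{i-1}$ do not cover $b_i$. Put $\mathcal I=\{i:K/2<i\le K\}$ and $q=4n/(t^2K)\le16\sqrt\alpha$.

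Condition on the multiset $\{b_1,\ldots,b_i\}$ and on $b_{i+1},\ldots,b_K$. These determine $B_{i+1},\ldots,B_K$. By exchangeability and Step 1, the conditional probability of $B_i=1$ is at most $q$ for $i\in\mathcal I$. Hence
\[
\E\exp\Big(\sum_{i\in\mathcal I}B_i\Big)\le e^{2q|\mathcal I|}.
\]
Conditioning instead on $b_1,\ldots,b_{i-1}$, the mean of $e^{-B_i}$ is at most $e^{-\pi_{i-1}/2}$. Hence
\[
\E\exp\Big(\sum_{i\in\mathcal I}(\pi_{i-1}/2-B_i)\Big)\le1 .
\]
Cauchy--Schwarz and monotonicity give $\E e^{|\mathcal I|\pi_K/4}\le e^{q|\mathcal I|}$, so that $\p(\pi_K>8q)\le e^{-q|\mathcal I|}\le e^{-2h/\sqrt\alpha}$. Let $H$ be the set of $j$ such that $b_1,\ldots,b_K$ cover $c_j$. A union bound yields
\begin{equation}\label{eq:H}
\p(|H|<h/2)\le e^{-2h/\sqrt\alpha}+2^h(128\sqrt\alpha)^{h/2}.
\end{equation}

\emph{Step 3: random signs.} For $j\in H$, let $s^{(j)}\in\R^K$ be the coefficient vector of least norm that represents $c_j$. Let $s=\sum_{j\in H}s^{(j)}$, and arrange $s$ in a symmetric $h\times h$ matrix $S$ with zero diagonal.

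Multiply all the sample vectors by independent fair signs, which preserves their joint law, and condition on the original vectors. The set $H$ does not depend on the signs. The sign of $c_j$ multiplies $s^{(j)}$, and the sign of $b_i$ multiplies the $i$th coordinate of $s$.

Put $L=\alpha^{-1/8}/3\ge1$. We have $\E\|s\|_2\le t\sqrt h$, and the sign of one $c_j$ changes $\|s\|_2$ by at most $2t$. By the bounded differences inequality, $\|s\|_2\le2Lt\sqrt h$ except with probability $e^{-L^2h/2}$. Next use the signs of the $b_i$. By Hoeffding's inequality and a union bound,
\[
\max_{x,x'\in\{\pm1\}^h}x^\top Sx'\le2L\sqrt h\,\|s\|_2
\]
except with probability $4^he^{-L^2h/2}$. If both bounds hold, \eqref{eq:bad} and \eqref{eq:groth} imply
\[
\frac{|H|}\gamma\le\sum_{j\in H}\scp{v}{c_j}=\tfrac12\tr(SG)\le4L^2th=\frac{4h}{9\gamma},
\]
and therefore $|H|<h/2$. So the probability of \eqref{eq:bad} is at most the right side of \eqref{eq:H} plus $5^h\exp(-h\alpha^{-1/4}/18)$. Since $e^{-x}\le1/x$ for $x>0$, the total is at most $(C\alpha)^{h/4}$.
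\end{proof}

\begin{proof}[Proof of Theorem \ref{th:all}]
Appending zero measurements, we may assume $n\ge m$. Enlarging $C$, we may assume $m\ge15$, so that $h=\lfloor m/4\rfloor\ge m/5$. By \eqref{eq:dual}, we must bound the probability that $Y=\X^*(v)\succ0$ for some $v$.

(a) Among the indices $1,\ldots,2h$, let $J$ consist of $h$ with the smallest values $Y_{jj}$. Scale $v$ so that $\max_{j\in J}Y_{jj}=1$. Then $\scp{v}{a_{jj}}\ge1/\kappa$ for the other $h$ indices. Thus \eqref{eq:bad} holds with $\gamma=\kappa$ and $G=Y_{JJ}$, where the $b$'s are the off-diagonal vectors within $J$ and the $c$'s are the diagonal vectors outside $J$. Apply Lemma \ref{lem:key} to each of the at most $4^h$ possible sets $J$.

(b) For $j\le2h$ put $f_j=e_{2j-1}-e_{2j}$, and let $Y'_{jk}=f_j^\top Yf_k$. Then $Y'\succ0$, and for $j<k$ we have $Y'_{jk}=\scp{v}{b_{jk}}$ with
\[
b_{jk}=a_{2j-1,2k-1}-a_{2j-1,2k}+a_{2j,2k}-a_{2j,2k-1}.
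\]
These vectors are i.i.d.\ and symmetric. Choose $J$ and scale $v$ as before, now for $Y'$. For $j\notin J$,
\[
\scp{v}{a_{2j-1,2j-1}-a_{2j-1,2j}}+\scp{v}{a_{2j,2j}-a_{2j-1,2j}}=Y'_{jj}\ge1 .
\]
Introduce further independent copies $a'_j,a''_j$ of $a_p$. At least one of the four vectors
\[
c_j=a_{ll}-a_{2j-1,2j}\pm(a'_j-a''_j),\qquad l\in\{2j-1,2j\},
\]
satisfies $\scp{v}{c_j}\ge1/2$. For each fixed choice of $J$ and of these alternatives, the $b_{jk}$ within $J$ and the $c_j$ outside $J$ are i.i.d. There are at most $16^h$ choices, and Lemma \ref{lem:key} applies to each with $\gamma=2$.

In both cases the probability is at most $(C\kappa^2n/m^2)^{h/4}$. If the base is at most one, we may lower the exponent to $m/20$. Otherwise there is nothing to prove.
\end{proof}

\section{Proof of Theorem \ref{th:example}}\label{app:example}

The argument works with widely separated magnitudes, in the spirit of tropical semidefinite geometry \cite{AGS}, and with square-root bounds of the kind used in facial reduction \cite{Sturm}.

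Let $A$ be the $n\times\delta_m$ matrix with columns $a_p$, so that $|A_{ip}|=F(1/U_{ip})$. The equation $\X(\Delta)=0$ reads
\begin{equation}\label{eq:rows}
\kappa\sum_jA_{i,jj}\Delta_{jj}+2\sum_{j<k}A_{i,jk}\Delta_{jk}=0,\qquad i=1,\ldots,n .
\end{equation}
Discarding measurements if necessary, we assume $n\le m^2$ and $\epsilon<1/2$. Throughout, $m$ is sufficiently large and $s=\lceil m^{5/4}\rceil$.

\medskip\noindent\textbf{Separation of magnitudes.}
With probability at least $1-1/m$, any two of the $U_{ip}$ differ by at least $m^{-9}$. We work on this event in the deterministic arguments below. Call an entry \emph{large} if $U_{ip}\le m^{-1/5}$. If $M$ is the modulus of a large entry and $M'<M$ is that of another entry, then
\[
\log\log M-\log\log M'\ge e^{m^{1/5}}\big(1-e^{-m^{-9}}\big)\to\infty .
\]
Consequently,
\begin{equation}\label{eq:sep}
M'\le M^{1/20},\qquad M\ge e^{m^2}.
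\end{equation}

\medskip\noindent\textbf{Scans.}
A \emph{scan} starts with all rows and columns of $A$ active. Each step selects the entry of largest modulus in the active submatrix and deactivates its column. Depending on the columns selected so far, it may also deactivate the selected row and further columns. The scan stops when no active entry remains. The selected moduli decrease.

Given the past, the active $U_{ip}$ are i.i.d.\ uniform on $(u,1)$, where $u$ is the value selected last. Hence the next column is uniform among the active ones and independent of the next value. The expected increase of $u$ is at most the reciprocal of the number of active entries. We may therefore realize a scan together with i.i.d.\ uniform \emph{clocks} $T_p\in(0,1)$, so that it always selects the active column with the smallest clock, and
\begin{equation}\label{eq:final}
\E[\text{final value of }u\mid T]\le\sum_{\text{steps}}\frac1{\text{number of active entries}} .
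\end{equation}
In each use below, the right side is at most $\sum_{l\ge1}\frac1{l(l+s)}+\frac ms=O(m^{-1/4})$. By Markov's inequality, all selected entries are then large w.h.p.

Define
\begin{equation}\label{eq:Z}
Z=\#\{j<k:\ T_{jk}<\min(T_{jj},T_{kk})\}.
\end{equation}
Given the diagonal clocks, $Z$ has mean $\sum_{j<k}\min(T_{jj},T_{kk})$ and variance at most $m^2$. This sum is a U-statistic. Its kernel has mean $1/3$, and its projection $u\mapsto u-u^2/2$ has variance $1/45$. Hoeffding's central limit theorem \cite{Hoeffding} gives
\begin{equation}\label{eq:clt}
\frac{Z-\delta_m/3}{\sqrt{m^3/45}}\ \Longrightarrow\ N(0,1).
\end{equation}

\medskip\noindent\textbf{A null matrix below the threshold.}
Use the following rule. If the selected column is off-diagonal, call the entry a \emph{pivot} and deactivate its row. If the column is $jj$, record the selected modulus as $D_j$, keep the row active, and deactivate all columns $jk$. Put $D_j=1$ if $jj$ is never selected.

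Suppose $Z\ge n+s$. A column counted by $Z$ stays active until it is selected. Thus at least $l+s$ columns are active when $l$ rows are. There are at most $m$ diagonal steps, so by \eqref{eq:final} all selected entries are large w.h.p. The scan ends with $n$ pivots $(i_k,p_k)$, one in each row, of moduli $M_1>\dots>M_n$.

Set $\Delta_{jj}=1/D_j$ and $\Delta_{p_k}=x_k$, and set all other entries to zero. Then \eqref{eq:rows} becomes
\begin{equation}\label{eq:fix}
x_k=-\frac1{A_{i_kp_k}}\Big(\sum_{l\ne k}A_{i_kp_l}x_l+\frac\kappa2\sum_j\frac{A_{i_k,jj}}{D_j}\Big),\qquad k=1,\ldots,n .
\end{equation}
Consider the box $|x_l|\le M_l^{-1/2}$, $l=1,\ldots,n$. On it, each term of the two sums has modulus at most $M_k^{1/20}$:
\begin{itemize}
\item If its column is active at the $k$th pivot, this follows from \eqref{eq:sep}.
\item If its column is $p_l$ with $l<k$, the entry was active at the $l$th pivot. The term is then at most $M_l^{1/20-1/2}\le1$.
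\item If its column $jj$ was selected earlier, then $|A_{i_k,jj}|\le D_j$.
\end{itemize}
So the right side of \eqref{eq:fix} has modulus at most $\kappa\delta_mM_k^{-19/20}\le M_k^{-1/2}$. By Brouwer's theorem, \eqref{eq:fix} has a solution in the box.

If $p_k$ lies in row $j$ of $\Delta$, then $jj$ was not selected before $p_k$. Hence $D_j\le M_k^{1/20}$ and $|x_k|<\Delta_{jj}/m$. So $\Delta$ is strictly diagonally dominant, and therefore positive definite. We conclude that
\begin{equation}\label{eq:upper}
\p(\tau_0(\X)>0)\le\p(Z<n+s)+o(1).
\end{equation}

\medskip\noindent\textbf{No null matrix above the threshold.}
The remaining assertions follow from one lemma.

\begin{lemma}\label{lem:scan}
Consider a scan that deactivates the selected row at every step, selects only large entries $(i_k,p_k)$, and ends with no active column. Let $\mathcal C$ be a cone of symmetric matrices with the following property, for every step $k$ and every $\eta\in(0,1]$:
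\begin{quote}
$(*)$ If $\Delta\in\mathcal C$, $\max_p|\Delta_p|=1$ and $|\Delta_{p_l}|\le\eta$ for all $l\le k$, then $|\Delta_p|\le e^m\eta^{1/8}$ for every column $p$ deactivated at step $k$.
\end{quote}
Then $\mathcal C\cap\ker\X=\{0\}$.
\end{lemma}

\begin{proof}
Suppose that $\Delta\in\mathcal C\cap\ker\X$ and $\max_p|\Delta_p|=1$. Let $M_k$ be the $k$th selected modulus. We show by induction that $|\Delta_{p_k}|\le M_k^{-1/2}$, and that $|\Delta_p|\le M_k^{-1/20}$ for all $p$ deactivated at step $k$.

Consider row $i_k$ of \eqref{eq:rows}. If $p$ was deactivated at a step $l<k$, the entry $(i_k,p)$ was active and not selected at that step. Hence $|A_{i_kp}\Delta_p|\le M_l^{1/20}M_l^{-1/20}=1$. If $p\ne p_k$ is still active, then $|A_{i_kp}\Delta_p|\le M_k^{1/20}$. It follows that
\[
|\Delta_{p_k}|\le2\kappa\delta_mM_k^{-19/20}\le M_k^{-1/2}.
\]
Property $(*)$ with $\eta=M_k^{-1/2}$ gives the bound $e^mM_k^{-1/16}\le M_k^{-1/20}$, which completes the induction. Every column is eventually deactivated, so $\max_p|\Delta_p|<1$, a contradiction.
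\end{proof}

If the clocks prescribe at most $n-s$ steps for such a scan, then at least $l(l+s)$ entries are active when $l$ steps remain. By \eqref{eq:final}, all selected entries are then large w.h.p.

\medskip\noindent\textbf{Part (a).}
Take $\mathcal C=\psd^m$, and deactivate all columns $jk$ as soon as $jj$ is selected. Property $(*)$ follows from $\Delta_{jk}^2\le\Delta_{jj}\Delta_{kk}$. The scan takes $Z+m$ steps, so
\[
\p(\tau_0(\X)>0)\ge\p(Z\le n-m-s)-o(1).
\]
Since $m+s=o(m^{3/2})$, the assertion follows from this bound, \eqref{eq:upper} and \eqref{eq:clt}.

\medskip\noindent\textbf{Part (b).}
Let $\mathcal C=\TT+(\TT^\perp\cap\psd^m)$. This is the cone of symmetric matrices whose quadratic form is non-negative on $\ker\Sigma^*$. It suffices to show that $\mathcal C\cap\ker\X=\{0\}$. Indeed, $\X$ is then injective on $\TT$, and the subspace $\X(\TT)$ misses the compact set $\{\X(\Lambda):\Lambda\in\TT^\perp\cap\psd^m,\ \tr\Lambda=1\}$. Uniqueness follows because $\Sigma-\Sigma^*\in\mathcal C$ for all $\Sigma\succeq0$.

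Realize the range of $\Sigma^*$ as the column space of a standard Gaussian $m\times r$ matrix with rows $u_j$. For an $r$-element set $R$ and $j\notin R$, write $u_j=\sum_{l\in R}\beta_lu_l$. Taking the inner product with a unit normal to the other $r-1$ rows of $R$ shows that each $\beta_l$ is standard Cauchy. By a union bound, w.h.p.\ $|\beta_l|\le m^{r+2}$ for all $R$, $j$ and $l$. The vectors $f_j=e_j-\sum_{l\in R}\beta_le_l$ then lie in $\ker\Sigma^*$ and satisfy $\|f_j\|_1\le B:=1+rm^{r+2}$.

Let $\Delta\in\mathcal C$ with $\max_p|\Delta_p|=1$, and let $j,k\notin R$ be distinct. Then
\begin{equation}\label{eq:rule}
|\Delta_p|\le\eta\ \text{ on }(R\cup\{j\})^2\text{ and on }R\times\{k\}
\quad\Longrightarrow\quad|\Delta_{jk}|\le2B^2\sqrt\eta .
\end{equation}
This is trivial for $\eta>1$. Otherwise, Cauchy--Schwarz on $\ker\Sigma^*$ gives $|f_j^\top\Delta f_k|\le(B^2\eta\cdot B^2)^{1/2}$, while $|f_j^\top\Delta f_k-\Delta_{jk}|\le B^2\eta$.

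Let $\Omega=\{p:T_p\le\epsilon/2\}$. Its size is independent of the order of the clocks, so it may be used in the rule of a scan. During the first $|\Omega|$ steps, which select exactly $\Omega$, deactivate the selected row and column. At the end of step $|\Omega|$ and of every later step, deactivate in addition all $jk$ for which $jj$ has been selected. This scan takes at most $|\Omega|+Z+m$ steps, which is at most $n-s$ w.h.p.

It remains to verify $(*)$. The following sets exist w.h.p., as is seen by exposing $\Omega$ in the stated order.
\begin{itemize}
\item Among $\lfloor m/(2r)\rfloor$ disjoint $r$-element sets of indices at most $m/2$, there is a first set $R$ with $R^2\subset\Omega$.
\item The set $Q$ of all $j>m/2$ with $jj\in\Omega$ and $R\times\{j\}\subset\Omega$ has at least $(\epsilon/2)^{r+1}m/4$ elements.
\item Each $k\notin R\cup Q$ has an $r$-element set $R_k\subset Q$ with $R_k\times\{k\}\subset\Omega$. The positions in $Q\times\{k\}$ are still unexposed, so this fails for a given $k$ with exponentially small probability.
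\end{itemize}
Suppose that $|\Delta_p|\le\eta\le1$ at all positions selected so far, and that these include $\Omega$. We apply \eqref{eq:rule} three times. With the set $R$ and $j,k\in Q$, it bounds all entries in $(R\cup Q)^2$ by $\eta_1=2B^2\sqrt\eta$. With the set $R_k$ and $j\in R$, it bounds all entries in the rows $R$ by $\eta_2=2B^2\sqrt{\eta_1}$. With the set $R$ again, it bounds every row $j$ for which $jj$ has been selected by
\[
2B^2\sqrt{\eta_2}\le4B^4\eta^{1/8}\le e^m\eta^{1/8}.
\]
This proves $(*)$, and Lemma \ref{lem:scan} gives part (b). \qed

\medskip\noindent\textbf{Remark 3 after Theorem \ref{th:example}.}
Take $\mathcal C=\{\Delta\succeq0:\lambda_{\max}(\Delta)\le e^m\lambda_{\min}(\Delta)\}$, and deactivate all columns at the first diagonal selection. Property $(*)$ holds because $|\Delta_p|\le e^m\Delta_{jj}$ for all $p$ and $j$. The scan takes more than $s$ steps with probability at most $(1-m/\delta_m)^s\to0$. Hence $n\ge2s$ suffices.

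\section{Proof of Theorem \ref{th:sharp}}

The statistical dimension of a closed convex cone $\K\subset\R^N$ is
\[
\sd(\K)=\E\|\Pi_\K g\|_2^2=\E\max_{x\in\K}\sum_p(2g_px_p-x_p^2),
\]
where $g\sim N(0,I_N)$ and $\Pi_\K$ is the Euclidean projection onto $\K$. We use two published results.

\begin{theoA}[{\cite[Theorem I]{OT}, \cite[Theorem I]{ALMT}}]\label{th:OT}
Let $\Gamma$ be an $n\times N$ matrix with i.i.d.\ entries from a fixed symmetric law with unit variance and finite fifth moment, and fix $\epsilon>0$. The following hold with probability tending to one as $N\to\infty$, uniformly over closed convex cones $\K$. If $n\le\sd(\K)-\epsilon N$, then $\K\cap\ker\Gamma\ne\{0\}$. If $\Gamma$ is Gaussian and $n\ge\sd(\K)+\epsilon N$, then $\K\cap\ker\Gamma=\{0\}$.
\end{theoA}

\begin{theoA}[{\cite[Theorem 2.1]{BBvH}}]\label{th:free}
Let $W=E_0+\sum_pg_pE_p$, with symmetric $m\times m$ matrices $E_0,E_p$ and $m\ge2$. Let $W_{\rm free}$ be obtained by replacing the $g_p$ by a free semicircular family. With probability at least $1-1/m$, every eigenvalue of $W$ is within
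\[
C\,\Big\|\sum_pE_p^2\Big\|^{1/4}\,\|\mathrm{Cov}(W)\|^{1/4}(\log m)^{3/4}
\]
of the spectrum of $W_{\rm free}$. Here $\|\cdot\|$ is the spectral norm and $\mathrm{Cov}(W)$ is the covariance matrix of the entries of $W$.
\end{theoA}

\begin{lemma}\label{lem:psd}
Let $S$ be symmetric with zero diagonal and independent entries $S_{jk}\sim N(0,s_{jk}^2)$, $j<k$, where $s_{jk}^2\le1$. For $z_1,\ldots,z_m>0$, with probability at least $1-1/m$,
\[
\diag\Big(z_j+\sum_{k\ne j}s_{jk}^2/z_k\Big)+S\succeq-Cm^{1/4}(\log m)^{3/4}I .
\]
\end{lemma}

\begin{proof}
Apply Theorem \ref{th:free} to the left side, with $E_{jk}=s_{jk}(e_je_k^\top+e_ke_j^\top)$. The two norms are at most $m$ and $2$. It remains to see that $W_{\rm free}\succeq0$, which is the easy half of Lehner's formula \cite{Lehner}. Write the semicircular elements as $\ell_p+\ell_p^*$, with creation operators satisfying $\ell_p^*\ell_{p'}=\mathbf 1_{p=p'}$. For $L=\sum_pE_p\otimes\ell_p$ and $D=\diag(z_j)\otimes1$, we have $W_{\rm free}=(D+L)^*D^{-1}(D+L)$.
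\end{proof}

Given the weights, define the closed convex cone
\[
\K_w=\big\{x\in\R^{\delta_m}:\ x_{jk}=w_{jk}\Delta_{jk}\ (j<k),\ \ x_{jj}=\tfrac\kappa2w_{jj}\Delta_{jj},\ \ \Delta\succeq0\big\}.
\]
Then $\X(\Delta)=2\sum_px_p\zeta_p$. By Theorem \ref{th:OT}, it suffices to estimate $\sd(\K_w)$.

\medskip\noindent\textbf{Part (a).}
\emph{Step 1: concentration.} Let $\sd_j$ be the statistical dimension of the corresponding cone with row and column $j$ removed. Padding with zeros gives $\sd_j\le\sd(\K_w)$. The inequality $2g_px_p-x_p^2\le g_p^2$, used at the $m$ removed positions, gives $\sd(\K_w)\le\sd_j+m$. So changing $(w_{1j},\ldots,w_{jj})$ changes $\sd(\K_w)$ by at most $m$. By the bounded differences inequality,
\[
\p\big(\sd(\K_w)\le\E\sd(\K_w)-\eta m^2\big)\le e^{-2\eta^2m}\qquad(\eta>0).
\]
It remains to show that $\E\sd(\K_w)\ge\delta_m/(1+2\kappa^2)-o(m^2)$, uniformly over the law of the weights.

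\emph{Step 2: the optimal diagonal.} Condition on the diagonal weights and put $\theta_j=\kappa^2w_{jj}^2$. For $d\in[0,\infty)^m$ let
\[
V(d)=\E\max\Big\{\sum_{j<k}\big(2g_{jk}w_{jk}\Delta_{jk}-w_{jk}^2\Delta_{jk}^2\big):\ \Delta\succeq0,\ \Delta_{jj}=2d_j\text{ for all }j\Big\},
\]
where the expectation is over $g$ and the off-diagonal weights. The function $V$ is concave and invariant under permutations, and $0\le V\le\binom m2$. It is continuous, by dominated convergence after writing $\Delta$ as a diagonal rescaling of a correlation matrix. Also $V(0)=0$, and $V(d)>0$ if all $d_j>0$.

From now on, let $d$ maximize $V(d)-\sum_j\theta_jd_j^2$, and call the maximum $\Psi$. Restrict $\K_w$ to matrices with diagonal $2d$ and use $\E g_{jj}=0$. This shows that the conditional expectation of $\sd(\K_w)$ is at least $\Psi$. Since $\Psi\ge0$, we have $\sum_j\theta_jd_j^2\le m^2$.

Concavity, and optimality along the segment from $d$ to any $d'\in[0,\infty)^m$, give
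\begin{equation}\label{eq:super}
V(d')\le V(d)+2\sum_j\theta_jd_j(d'_j-d_j).
\end{equation}
In particular $d\ne0$. Let $d'$ be $d$ with coordinates $j$ and $k$ exchanged. As $V(d')=V(d)$, we obtain
\[
(d_j-d_k)(\theta_jd_j-\theta_kd_k)\le0 .
\]
This excludes $d_j=0<d_k$, so all coordinates of $d$ are positive. Dividing by $d_jd_k$ yields
\begin{equation}\label{eq:swap}
\theta_j\frac{d_j}{d_k}+\theta_k\frac{d_k}{d_j}\le\theta_j+\theta_k .
\end{equation}

\emph{Step 3: a test matrix.} Fix $\eta>0$. For $j\ne k$ put
\[
\sigma_{jk}=\frac{w_{jk}}{w_{jk}^2+\theta_j+\theta_k},\qquad v_{jk}=\E\sigma_{jk}^2,\qquad S_{jk}=\sigma_{jk}g_{jk},
\]
and let $S_{jj}=0$. Define
\[
z_j=d_j+\eta\sqrt{m/\theta_j},\qquad 2d'_j=d_j+\sum_{k\ne j}\frac{v_{jk}}{d_k}+3\eta\sqrt{m/\theta_j}.
\]
We claim that $\diag(2d')+S\succeq0$ w.h.p., uniformly in $\theta$ and in the law of the weights.

Two uses of the arithmetic-geometric mean inequality give $\sqrt{\theta_j\theta_k}\,\sigma_{jk}^2\le1/8$. For fixed $j$, the variables $\sqrt{\theta_j}\,\sigma_{jk}^2/z_k$ are therefore independent with values in $[0,1/(8\eta\sqrt m)]$. By Hoeffding's inequality, except with probability $me^{-128\eta^4m}$,
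\[
\sum_{k\ne j}\frac{\sigma_{jk}^2}{z_k}\le\sum_{k\ne j}\frac{v_{jk}}{z_k}+\eta\sqrt{m/\theta_j}\qquad\text{for all }j .
\]
Given all weights, apply Lemma \ref{lem:psd} to the matrix with entries $(\theta_j\theta_k)^{1/4}S_{jk}$ and the numbers $\sqrt{\theta_j}\,z_j$. Undoing the scaling, we obtain w.h.p.
\[
\diag\Big(z_j+\sum_{k\ne j}\frac{\sigma_{jk}^2}{z_k}+\eta\sqrt{m/\theta_j}\Big)+S\succeq0 .
\]
Since $z_k\ge d_k$, the last two displays prove the claim.

In the definition of $V(d')$, use $\diag(2d')+S$ when it is \textsf{spd}, and $\diag(2d')$ otherwise. In the first case the term $jk$ equals $g_{jk}^2(2w_{jk}\sigma_{jk}-w_{jk}^2\sigma_{jk}^2)$, which lies in $[0,g_{jk}^2]$. By Cauchy--Schwarz, the exceptional event costs $o(1)$ per term. Hence
\begin{equation}\label{eq:test}
V(d')\ge\sum_{j<k}\E\big(2w_{jk}\sigma_{jk}-w_{jk}^2\sigma_{jk}^2\big)-o(m^2).
\end{equation}

\emph{Step 4: conclusion.} Note that $\sqrt m\sum_j\sqrt{\theta_j}\,d_j\le m^2$ by Cauchy--Schwarz. Applying \eqref{eq:super}, \eqref{eq:swap} and \eqref{eq:test} in turn, we get
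\begin{align*}
\Psi&\ge V(d')-\sum_j\theta_jd_j(2d'_j-d_j)\\
&\ge V(d')-\sum_{j<k}v_{jk}(\theta_j+\theta_k)-3\eta m^2\\
&\ge\sum_{j<k}\E\,\frac{w_{jk}^2}{w_{jk}^2+\theta_j+\theta_k}-3\eta m^2-o(m^2).
\end{align*}
Now average over the diagonal weights. Each fraction equals $\rho/(\rho+\kappa^2(1-\rho))$, where $\rho=w_{jk}^2/(w_{jk}^2+w_{jj}^2+w_{kk}^2)$. This function of $\rho\in[0,1]$ is convex because $\kappa\ge1$, and $\E\rho=1/3$ by exchangeability. By Jensen's inequality its mean is at least $1/(1+2\kappa^2)$. As $\eta$ is arbitrary, part (a) follows.

\medskip\noindent\textbf{Part (b).}
Take $w_p=F(m/T_p)$ with i.i.d.\ uniform clocks $T_p$, and define $Z$ by \eqref{eq:Z}. W.h.p.\ any two clocks differ by at least $m^{-5}$, and then any two weights $M>M'$ satisfy \eqref{eq:sep}.

Let $x\in\K_w$ with $\|x\|_2\le1$. If $jk$ is an off-diagonal position not counted by $Z$, then $M=\max(w_{jj},w_{kk})$ exceeds $w_{jk}$, and
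\[
|x_{jk}|\le w_{jk}\sqrt{\Delta_{jj}\Delta_{kk}}\le\frac{2w_{jk}}{\sqrt{w_{jj}w_{kk}}}\le2M^{1/20-1/2}\le e^{-m}.
\]
There are $Z+m$ other positions. Since $\|\Pi_{\K_w}g\|_2$ is the maximum of $\scp gx$ over such $x$, we obtain $\sqrt{\sd(\K_w)}\le\sqrt{Z+m}+e^{-m}\delta_m$. Thus $\sd(\K_w)\le Z+m+1$ for large $m$. The first assertion follows from \eqref{eq:clt} and Theorem \ref{th:OT}.

For the second, condition on the event $\max_jT_{jj}\le\alpha$, which has probability $\alpha^m$. The clocks remain independent with bounded densities, so they are still separated w.h.p. Moreover, w.h.p.
\[
Z\le\#\{j<k:T_{jk}\le\alpha\}\le(\alpha/2+o(1))m^2 .
\]
By Theorem \ref{th:OT}, the conditional probability of $\tau_0(\X)>0$ tends to one when $n\ge\alpha m^2$. \qed

\end{document}
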